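# Revenue Sharing in the Internet: Efficient Investment and Self-Enforcing Neutrality without Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content Providers (CPs) that pay fixed revenue shares for the hidden effort of an Internet Service Provider (ISP) induce too little investment, and a neutrality rule can worsen the shortfall. We show that it can disappear, without cooperation among the CPs, if each CP may index its share to the traffic of the others. We assume complete information, risk neutrality, independent bounded demands, and nonnegative payments that are affine in each demand. For on/off demands this allows every nonnegative contract. Under uniform regularity conditions, every sufficiently large market of heterogeneous CPs has an exact pure Nash equilibrium with exactly first-best investment. We also determine, up to an arbitrarily small margin, which divisions of the surplus that benefit every CP can arise. For identical CPs with logarithmic demand, $4\log(r/c)+8$ providers suffice with or without neutrality, where $r/c$ is the ratio of revenue rate to effort cost. For large replicated markets with logarithmic demand, we give conditions, sharp up to equality, under which the best neutral investment is an equilibrium that needs no monitoring of effort and leaves nobody worse off than fixed-share non-neutrality.

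*Index Terms:* revenue sharing, net neutrality, moral hazard, common agency, limited liability.

## I. Introduction

A CP earns more when the ISP invests in delivering its content. It can offer part of its revenue in return, but it sees only the resulting demand and not the investment. Malik, Hanawal, Hayel and Nair [1] model this as a moral hazard problem with several principals and one agent, in which each CP offers a fixed share. They find that a requirement of equal effort makes identical CPs free-ride, so that the surplus of every player vanishes as the market grows. They close by asking how a regulator could induce cooperation that preserves neutrality and leaves nobody worse off.

There are two obstacles besides free-riding. First, the non-neutral benchmark is itself inefficient. Payments cannot be negative, so the ISP earns a rent, and each CP buys too little effort in order to reduce that rent. Second, neutrality restricts the very action that the model assumes to be hidden.

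We address both obstacles by letting the share of a CP depend on the published traffic of the other CPs. The CPs still choose their contracts independently and selfishly. At first sight this freedom is useless in the non-neutral regime, since demands are independent, costs are additive, and no CP cares about another's traffic. Nevertheless, it permits full efficiency. Under the assumptions of Section II, our contributions are the following.

- In the symmetric model of [1], an explicit contract gives first-best effort and the whole surplus to the CPs, as an equilibrium of both regimes, once $n\ge 4\log(r/c)+8$. This outcome is impossible for $n\le\log(r/c)$ (Theorem 1).
- Our main result constructs exact equilibria with prescribed efforts and payoffs in large, uniformly regular, heterogeneous markets (Theorem 2). It covers the first best, with monotone shares in $[0,1]$. Its upper limit on the payoff of a CP is necessary in markets of every size (Theorem 3).
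- For costs that are a common integer power, the first best with zero ISP rent is an equilibrium exactly when no single CP's revenue exceeds the ISP's total cost (Theorem 4).
- For large replicated markets with logarithmic demand, we determine, apart from boundary cases, when the best neutral effort can arise without a neutrality rule and without making any player worse off (Theorem 5).

Section II describes the model. Sections III and IV treat the symmetric and asymmetric cases, and Section V discusses regulation. All proofs are in the appendix.

### A. Related works

Common agency under moral hazard originates with Bernheim and Whinston [2]. They obtain efficient equilibria when colluding principals could attain the first best, but a principal in their model may offer negative payments. With nonnegative payments, their menu auctions [3] give efficiency when the action is observable. We borrow from [3] the ideas of making each principal pivotal and of moving a contract toward the principal's own valuation.

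With hidden actions, competition among principals typically weakens incentives [4]. Lefebvre and Martimort [5] show that nonnegative payments cause inefficiency and free-riding when the principals share one outcome. Maier and Ottaviani [6] study information sharing between two principals. Recent work on common agency with linear contracts includes [7], [8].

That a *single* contract can reduce rents by linking independent tasks is well known [9]–[12]. Closest to our work, Bhaskar, Pyne and Saxena [13] prove that sufficiently many identical *cooperating* principals obtain a $1-\epsilon$ fraction of the welfare in any finite instance. According to [13, Sec. 1.2], Lima et al. treat two non-cooperating principals with two actions and two outcomes, and find that the principals gain from sharing outcomes.

Our technologies are less general than those of [13]. However, our principals are heterogeneous, each may rewrite its contract unilaterally, effort is continuous, and both equilibrium and efficiency are exact. We know of no earlier result of this kind.

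## II. Problem Description

There are $n$ CPs and one ISP. All are risk neutral, and all parameters are common knowledge. The ISP in [1] is risk averse, but the comparisons there use its expected earnings.

**Demand and revenue.** The ISP privately chooses the mean $x_i\in[0,M]$ of the demand increment $D_i\in[0,M]$ of $\mathrm{CP}_i$, at cost $C_i(x_i)$. Given $x$, the demands are independent. They are publicly observed, and $\mathrm{CP}_i$ earns $r_iD_i$. Each $C_i$ is four times continuously differentiable, with
$$C_i(0)=0,\quad C_i''>0\text{ on }(0,M],\quad C_i'''\ge0,\quad 0\le C_i'(0)<r_i<C_i'(M).$$
In [1], effort $a_i$ costs $ca_i$ and yields $x_i=\log(1+a_i)$. This is the case $C_i(x)=c(e^x-1)$, which we call the *logarithmic model*.

### A. Indexed contracts

A contract is a function $t_i:[0,M]^n\to\mathbb R_+$ that is *multi-affine*, that is, affine in each demand separately. By independence $\mathbb E[t_i(D)]=t_i(x)$, so nothing else about the noise matters.

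If demands are on/off, meaning $D_i\in\{0,M\}$, every nonnegative payment rule is of this form. The fixed shares $t_i=\beta_ir_iD_i$ of [1] are a special case. Our equilibria use *indexed shares* $t_i=\beta_i(D_{-i})\,r_iD_i$.

### B. Utilities and objective

At effort vector $y$, the payoff of $\mathrm{CP}_i$ is $r_iy_i-t_i(y)$, and that of the ISP is
$$U(y)=T(y)-\sum_iC_i(y_i),\qquad T=\sum_it_i .$$
Social utility is the sum of all payoffs. As in the general formulation of [1], the ISP has a reservation level $\bar U\ge0$ and takes part only if it can earn at least $\bar U$. For $\bar U=0$ this constraint is automatic.

A pair $(t,x)$ is an *equilibrium* if:

1. $x$ maximizes $U$, and $U(x)\ge\bar U$;
2. no CP can raise its payoff by changing its own contract, whichever best response the ISP then selects, provided the ISP still takes part.

Ties are thus broken in favour of a deviator. All CP payoffs in our equilibria are positive, so driving the ISP away is not profitable either.

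### C. Neutral vs non-neutral regime

In the non-neutral regime the ISP maximizes over $[0,M]^n$. In the neutral regime it must choose $y_1=\dots=y_n$.

The *first best* $x^*$ is given by $C_i'(x_i^*)=r_i$, and we write $S_i^*=r_ix_i^*-C_i(x_i^*)$. The *bilateral outcome* is the non-neutral equilibrium with fixed shares studied in [1]. There $\mathrm{CP}_i$ maximizes $(r_i-C_i'(x))x$. Its effort $x_i^0$ and payoff $\pi_i^0$ satisfy
$$r_i=C_i'(x_i^0)+x_i^0C_i''(x_i^0),\qquad \pi_i^0=(x_i^0)^2C_i''(x_i^0).\tag{1}$$
Hence $x_i^0<x_i^*$. The ISP earns $U^0=\sum_i\rho_i^0$, where $\rho_i^0=x_i^0C_i'(x_i^0)-C_i(x_i^0)>0$.

For a contract profile $t$, put
$$L(y)=\bar U-U(y),\qquad \lambda_j(y)=\partial_j\sum_{i\ne j}t_i(y).$$

**Lemma 1.** *Suppose $\mathrm{CP}_j$ deviates to $t_j'$, and the ISP takes part and chooses $y$. Then*
$$t_j'(y)\ge t_j(y)+L(y).\tag{2}$$
*In the non-neutral regime, also*
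$$t_j'(y)\ge y_j\big(C_j'(y_j)-\lambda_j(y)\big).\tag{3}$$

By (3), the bilateral outcome remains an equilibrium of our game when $\bar U\le U^0$. The question is whether there are better ones.

## III. Symmetric Case

Consider the logarithmic model with $r_i=r$, so that the first best is $x^*=\log(r/c)$ for every CP. Let $e_k$ be the $k$-th elementary symmetric polynomial, and let $\bar e_k$ be $e_k$ divided by its number of terms.

**Theorem 1.** *Let $\bar U=0$ and $n\ge4\log(r/c)+8$. There are explicit coefficients $A_k\ge0$ such that the contracts*
$$t_j(D)=D_j\sum_{k=0}^{n-1}A_k\,\bar e_k(D_{-j})\tag{4}$$
*and first-best effort form an equilibrium in both regimes. The ISP earns zero and the CPs receive the whole surplus. Conversely, in either regime this outcome requires $n\ge \frac{r}{r-c}\log\frac rc$.*

For example, if $r/c=5$, fifteen CPs suffice. Each earns about $4.05c$, against $2.29c$ in the bilateral outcome. The shares in (4) are not capped at one.

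Each CP pays the average cost of its traffic. The gap between marginal and average cost is supplied by the other CPs, whose shares rise with that traffic. A CP cannot pay less for the same service, because the ISP would stop investing. It could try to exploit the subsidy from the others by inducing more traffic of its own, but by (3) it would then have to pay a rent. The nonnegativity of payments, which causes the original inefficiency, here deters deviation.

## IV. Asymmetric Case

We now allow different revenue rates and cost functions. A market is *$\kappa$-regular*, for $\kappa\in(0,1)$, if $\kappa\le M\le1/\kappa$ and, for every $i$:

- $C_i''\ge\kappa$ on $[0,M]$;
- $r_i$ and the first four derivatives of $C_i$ are at most $1/\kappa$ in absolute value.

### A. Equilibrium contracts

This subsection concerns the non-neutral regime.

**Theorem 2.** *For every $\kappa$ there is $n_0(\kappa)$ with the following property. Take a $\kappa$-regular market with $n\ge n_0(\kappa)$. Let efforts $x$ and payoffs $\pi$ satisfy $\bar U+\sum_i\pi_i=\sum_i(r_ix_i-C_i(x_i))$, and suppose that:*

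*(a) $\kappa\le x_i\le M-\kappa$ for all $i$;*

*(b) $\pi_i^0+\kappa\le\pi_i\le\min\{r_ix_i,\ x_i^2C_i''(x_i)\}-\kappa$ for all $i$;*

*(c) either $x=x^*$, or $\displaystyle\sum_i\frac{\pi_i\,(r_i-C_i'(x_i))}{x_iC_i''(x_i)}\ge\kappa n$.*

*Then there is an equilibrium with effort $x$, CP payoffs $\pi$ and ISP payoff $\bar U$. It uses indexed shares with $0\le\beta_i\le1$. If $x=x^*$, each share is nondecreasing in every other CP's demand.*

The second alternative in (c) says that effort falls short of the first best on a weighted average. Individual CPs may still be over-served.

The main difficulty is that a CP can steer the ISP's effort for *other* CPs and so change its own bill. For an exact equilibrium, these gains must cancel for all $n(n-1)$ ordered pairs of CPs. At the first best, our cancellation makes the ISP's Hessian singular, and the proof has to control terms up to fourth order.

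The upper limit in (b) cannot be raised. Nonnegative payments give $\pi_i\le r_ix_i$, and the other bound holds in every equilibrium.

**Theorem 3.** *For any $n$ and $\bar U$, every equilibrium satisfies $\pi_j\le x_j^2C_j''(x_j)$ whenever $x_j<M$. In particular, $\pi_j\ge\pi_j^0$ implies $x_j\ge x_j^0$.*

Consider the divisions of the first-best surplus that give $\bar U$ to the ISP and more than $\pi_i^0$ to each CP. In large regular markets with $x^*$ as in (a), Theorems 2 and 3 identify which of them are equilibria, up to the margin $\kappa$. For $\bar U\le U^0$ there is always one.

**Corollary 1.** *Consider a $\kappa$-regular market with $\kappa\le x_i^*\le M-\kappa$ for all $i$, and let $0\le\bar U\le U^0$. If $n$ exceeds a bound depending only on $\kappa$, the first best is an equilibrium with monotone indexed shares in $[0,1]$. The ISP earns $\bar U$, and every CP earns strictly more than $\pi_i^0$.*

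With $\bar U=0$, the CPs jointly earn as much as a single principal who observes effort. With $\bar U=U^0$, the equilibrium is a Pareto improvement on the bilateral outcome.

For power costs there is an exact criterion for every $n$.

**Theorem 4.** *Let $C_i(x)=c_ix^k$ for an integer $k\ge2$, and let $\bar U=0$. An equilibrium with first-best effort and zero ISP payoff exists if and only if*
$$\max_j\ r_jx_j^*\le\sum_iC_i(x_i^*).\tag{5}$$

With quadratic costs, for instance, three CPs suffice if their first-best revenues satisfy the triangle inequality.

### B. Comparison between neutral and non-neutral regimes

We return to the logarithmic model. Let $\bar r$ be the mean of the $r_i$. The best neutral effort is $\bar x=\log(\bar r/c)$, with social utility $SU^N=n(\bar r\bar x-\bar r+c)$. The bilateral social utility is $SU^0=U^0+\sum_i\pi_i^0$.

**Corollary 2.** *Fix $c$, $M$ and $\kappa$. Let $\bar U=0$ and $\kappa\le\log(r_i/c)\le M-\kappa$ for all $i$. For all large $n$, the highest equilibrium social utility in the non-neutral regime exceeds that in the neutral regime by exactly $\sum_ir_i\log(r_i/\bar r)$.*

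In the best equilibria, then, neutrality costs only the misallocation caused by unequal revenue rates. Our last result concerns the closing question of [1]. It obtains neutral behaviour from an ISP that is free to discriminate.

**Theorem 5.** *Fix finitely many revenue rates in $(c,ce^M)$, and let the market contain $\ell$ copies of each. Suppose that*
$$\max_ir_i<\bar r\Big(1+\log\frac{\bar r}c\Big)\qquad\text{and}\qquad SU^0<SU^N.\tag{6}$$
*Then, for $\bar U=U^0$ and all large $\ell$, the non-neutral regime has an equilibrium in which every CP receives effort $\bar x$, the ISP earns $U^0$, and every CP earns strictly more than $\pi_i^0$.*

*If either inequality in (6) is strictly reversed, then for no $\ell$ and $\bar U$ does the non-neutral regime have an equilibrium with common effort $\bar x$ in which every player earns at least its bilateral payoff.*

Condition (6) does not depend on $\ell$, and it always holds for identical CPs. It also allows substantial asymmetry. If half the CPs have $r_i=3c$ and half have $r_i=9c$, the first inequality holds, and $SU^0\approx5.13\,nc<5.75\,nc\approx SU^N$.

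## V. Conclusions and Regulatory Issues

Under the conditions above, neither hidden effort nor non-cooperative contracting forces under-investment. What a regulator must provide is verifiable traffic data on which contracts can be written. Suppose that (6) holds in a large replicated market and that the ISP can insist on its current earnings. Then the best neutral investment can be sustained without monitoring effort and without a loss to any player.

These are existence results. The bilateral equilibrium survives, so the players still have to coordinate, for example on a published model contract. The ISP is held exactly to its reservation level, which relies on complete information and risk neutrality. We have not estimated $n_0(\kappa)$, and the contracts of Theorem 5 need not be monotone when the CPs differ. We do not know whether condition (c) of Theorem 2 can be removed.

## Appendix

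### A. Proof of Lemma 1

Inequality (2) restates the participation constraint. Inequality (3) is trivial if $y_j=0$. Otherwise the ISP cannot gain by lowering $y_j$, so $\partial_jt_j'(y)+\lambda_j(y)\ge C_j'(y_j)$. Moreover,
$$t_j'(y)=t_j'(0,y_{-j})+y_j\partial_jt_j'(y)\ge y_j\partial_jt_j'(y).\qquad∎$$

### B. Proof of Theorem 1

Normalize $c=1$. Put
$$C(q)=e^q-1,\qquad g(q)=\frac{C(q)}q=\sum_{k\ge0}\frac{q^k}{(k+1)!},\qquad h=qg'=C'-g.$$
For $q\ge0$ we have $h'(q)\ge1/2$ and $h(q)\le e^q-1$.

*The coefficients.* Let $R(q)=\sum_{k\ge n}q^k/(k+1)!$, and let $E$ be $R$ minus its cubic Taylor polynomial at $x^*$. Define
$$A=g-E=\sum_{k<n}A_kq^k.$$
Put $b=\max\{1,x^*\}$ and $\epsilon=R^{(4)}(b)$. Since $n-4\ge4b$ and $b^k/k!\le(eb/k)^k$,
$$\epsilon b^4=b^4\sum_{k\ge n-4}\frac{b^k}{(k+5)\,k!}\le\frac{b^3}3\Big(\frac e4\Big)^{4b}<\frac14 .$$
Taylor's theorem gives $E\ge0$ on $[0,\infty)$, $E'\ge0$ on $[x^*,\infty)$, and
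$$|E^{(k)}(q)|\le\epsilon\,\frac{(x^*-q)^{4-k}}{(4-k)!}\qquad(0\le q\le x^*,\ 0\le k\le3).$$
Thus $A_k\ge\frac1{(k+1)!}-\frac1{4\,k!}\ge0$ for $k\le3$. For $4\le k<n$ we have $A_k=1/(k+1)!$.

*The ISP.* Let $\bar y$ be the mean of $y$. Maclaurin's inequality $\bar e_k(y)\le\bar y^k$ gives
$$T(y)=n\sum_kA_k\bar e_{k+1}(y)\le n\bar yA(\bar y)\le nC(\bar y)\le\sum_iC(y_i).$$
Equality holds at the first best, which is therefore a best response with payoff zero.

*A deviating CP.* In the neutral regime, (2) at $y=(q,\dots,q)$ gives $t_j'\ge nC(q)-(n-1)qA(q)\ge C(q)$. The deviator earns at most $rq-C(q)\le S^*$.

In the non-neutral regime, let $p=y_j$, let $q$ be the mean of $y_{-j}$, and put $\eta=qA'(q)=h(q)-qE'(q)\ge0$. Then
$$\sum_{i\ne j}t_i(y)=\sum_kA_k\big[kp\,\bar e_k(y_{-j})+(n-1-k)\,\bar e_{k+1}(y_{-j})\big].$$
By Maclaurin's inequality, this is at most $(n-1)qA(q)+(p-q)\eta$, and $\lambda_j(y)\le\eta$. Lemma 1 and the convexity of $C$ now give
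$$t_j'(y)\ge C(p)-(p-q)\eta,\qquad t_j'(y)\ge C(p)+p\,(h(p)-\eta).$$
So the deviator earns at most $S^*$ unless $p>q$ and $h(p)<\eta$.

In that remaining case $E'(q)<0$, so $u=x^*-q>0$. Also
$$\frac{p-q}2\le h(p)-h(q)<\frac{\epsilon qu^3}6.$$
Hence $p-q\le\min\{u,u^2\}/12$ and $\eta\le h(q)+1/24\le e^q$. Therefore
$$S^*-(rp-C(p))\ge\tfrac12e^q(x^*-p)^2\ge\tfrac12e^q\Big(\frac{11u}{12}\Big)^2\ge(p-q)\eta,$$
and the deviator again earns at most $S^*$.

*The converse.* At a first-best equilibrium with zero ISP payoff, $T=n(r-c)$. In either regime the ISP's first-order condition gives $\sum_j\partial_jT=nr$. As in Lemma 1, $x^*\partial_jT\le T$ for each $j$. Summing over $j$ gives $rx^*\le n(r-c)$. ∎

### C. Proof of Theorem 2

We first construct polynomial payment rates with the right behaviour near $x$ (Steps 1–3). We then turn them into shares in $[0,1]$ without changing their derivatives at $x$ up to order four (Step 4). Finally we check all deviations (Steps 5 and 6).

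Rescale so that $M=1$, decreasing $\kappa$ if necessary. We choose constants $\Lambda,\epsilon_0,\epsilon,\epsilon_1,n_0$ in this order, all depending only on $\kappa$. Constants in $O(\cdot)$ depend only on $\kappa$ and, once it is fixed, on $\Lambda$. A quantity is *negligible* if it is exponentially small in $n$, uniformly over the markets considered. Throughout, $n$ is large.

Derivatives of $C_i$ written without an argument are taken at $x_i$. Put
$$m_i=\frac{\pi_i}{x_i},\quad w_i=r_i-m_i,\quad\mu_i=\frac{m_i}{C_i''},\quad\theta_i=\frac{\mu_i}{x_i},\quad d_i=r_i-C_i',\quad\eta_i=m_i-d_i .$$
All of these are $O(1)$. By (a) and (b), the numbers $m_i,w_i,\mu_i,\theta_i,1-\theta_i$ are bounded below by a positive constant. Condition (c) says that $d=0$ or $d\cdot\mu\ge\kappa n$. Also
$$w_i+\eta_i=C_i',\qquad w\cdot x=\bar U+\sum_iC_i(x_i).$$

Write $\delta=y-x$ and $\|\delta\|^2=\frac1n\sum_i\delta_i^2$. Decompose $\delta=s\mu+\omega$ with $m\cdot\omega=0$. Then $|s|+\|\omega\|$ is within constant factors of $\|\delta\|$.

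A *$k$-form of size $a$* is a polynomial $F=\sum_{|S|=k}f_S\prod_{i\in S}\delta_i$ with $f_S=O(an^{-k})$. Each $\partial_iF$ is then a $(k-1)$-form of size $a/n$, and
$$|F(\delta)-F(\delta')|=O\big(a\,\|\delta-\delta'\|\,(\|\delta\|+\|\delta'\|)^{k-1}\big).\tag{7}$$

**Step 1: Cross derivatives.** Let
$$H^0=\frac{mm^\top}{m\cdot\mu}-\frac{dd^\top}{d\cdot\mu}.$$
Here and below, terms involving $d$ are omitted if $d=0$. Up to sign, this is the rank-two correction in the BFGS update. Its entries are $O(1/n)$, and $H^0\mu=\eta$.

Multi-affine contracts require a zero diagonal. Solve $(n-2)\xi_i+\sum_l\xi_l=H^0_{ii}\mu_i^2$. Summing these equations gives $\sum_l\xi_l=O(1/n)$, so $\xi_i=O(n^{-2})$. Set
$$H_{ii}=0,\qquad H_{ij}=H^0_{ij}+\frac{\xi_i+\xi_j}{\mu_i\mu_j}\quad(i\ne j).$$
Then $H$ is symmetric and $H\mu=\eta$. The matrix $H-H^0$ annihilates $\mu$ and has operator norm $O(1/n)$. Hence
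$$\delta^\top H\delta=s^2\,m\cdot\mu-\frac{(d\cdot\delta)^2}{d\cdot\mu}+O(\|\omega\|^2).\tag{8}$$

**Step 2: Polynomial rates.** Let $P_3$ be the multiple of $e_3(\delta)$ with $P_3(\mu)=\frac16\sum_iC_i'''\mu_i^3$, and let $P_4=-\Lambda e_4(\delta)/n^3$. Both have size $n$. We construct
$$Q_j=w_j+\theta_j(H\delta)_j+Q_{j2}+Q_{j3}+Q_{j4},$$
where $Q_{jk}$ is a $k$-form of size $1$ not involving $\delta_j$, such that
$$\hat T:=\sum_jy_jQ_j=w\cdot x+\sum_iC_i'\delta_i+\tfrac12\delta^\top H\delta+P_3+P_4+P_5\tag{9}$$
for some $5$-form $P_5$ of size $n$. The terms of degree at most one already agree, because $x_j\theta_j=\mu_j$ and $H\mu=\eta$.

For a $k$-form $F$ of size $n$, with $k\le4$, define
$$F^{[j]}=\sum_{S\not\ni j}\frac{f_S}{\sum_{l\notin S}x_l}\prod_{i\in S}\delta_i .$$
This form has size $1$ and does not involve $\delta_j$. Moreover,
$$\sum_jx_jF^{[j]}=F,\qquad F^{[j]}(\mu)=\frac{F(\mu)}{\sum_lx_l}+O(1/n).$$

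In degree two, (9) requires $\sum_jx_jQ_{j2}=F_2$, where
$$F_2=\tfrac12\delta^\top H\delta-\sum_j\theta_j\delta_j(H\delta)_j.$$
If $d\ne0$, take $Q_{j2}=F_2^{[j]}$. If $d=0$, define $\zeta_j=O(1)$ by
$$x_j\zeta_j=(\tfrac12-\theta_j)m_j\mu_j+\mu_j\partial_jP_3(\mu)-\tfrac12C_j'''\mu_j^3.\tag{10}$$
Euler's identity for $P_3$, together with $H\mu=m$, gives $\sum_jx_j\zeta_j=F_2(\mu)$. Put
$$B_j=\zeta_j\frac{e_2(\delta_{-j})}{e_2(\mu_{-j})},\qquad Q_{j2}=B_j+\Big(F_2-\sum_ix_iB_i\Big)^{[j]}.$$
This meets the requirement, and $Q_{j2}(\mu)=\zeta_j+O(1/n)$.

For $k=3,4$, take $Q_{jk}=(P_k-\sum_i\delta_iQ_{i,k-1})^{[j]}$. Then (9) holds with $P_5=\sum_i\delta_iQ_{i4}$.

**Step 3: The ISP's local loss.** Let $b_i(u)=C_i(x_i+u)-C_i(x_i)-C_i'u$. For small $\|\delta\|$, the point $x_i+s\mu_i$ lies in $(0,1)$, and strong convexity gives
$$b_i(\delta_i)\ge b_i(s\mu_i)+b_i'(s\mu_i)\,\omega_i+\tfrac\kappa2\omega_i^2 .$$
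Since $b_i'(s\mu_i)=sm_i+O(s^2)$ and $m\cdot\omega=0$,
$$\sum_ib_i(\delta_i)\ge\tfrac12s^2\,m\cdot\mu+s^3P_3(\mu)+\tfrac\kappa2n\|\omega\|^2-O\big(ns^4+ns^2\|\omega\|\big).$$
Put $\hat L=\bar U+\sum_iC_i(y_i)-\hat T$. Use (8) and (9), and apply (7) to $P_3$ and $P_4$ with $\delta'=s\mu$. The terms in $s^2\,m\cdot\mu$ and $s^3$ cancel, leaving
$$\begin{aligned}\frac{\hat L}n\ge{}&\frac{(d\cdot\delta)^2}{2n\,d\cdot\mu}+\frac\kappa3\|\omega\|^2+\Lambda\frac{e_4(\mu)}{n^4}s^4\\&-O(s^4+s^2\|\omega\|)-O(\|\delta\|)\,(\|\omega\|^2+s^4).\end{aligned}$$
Only the last implied constant depends on $\Lambda$. The ratio $e_4(\mu)/n^4$ is bounded below, and $O(s^2\|\omega\|)\le\frac\kappa6\|\omega\|^2+O(s^4)$. Fix $\Lambda$ large and then $\epsilon_0$ small. For some constant $\gamma>0$ we obtain
$$\hat L\ge\gamma nN(\delta)\quad\text{for }\|\delta\|\le\epsilon_0,\qquad N=\begin{cases}\|\omega\|^2+s^4,&d=0,\\ \|\omega\|^2+s^2,&d\ne0.\end{cases}\tag{11}$$
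The second case uses $s=(d\cdot\delta-d\cdot\omega)/(d\cdot\mu)$ and $d\cdot\mu\ge\kappa n$. In both cases $\|\delta\|^4=O(N)$.

**Step 4: From polynomials to shares.** We now regard $Q_j$ as a function of $y$. It may be negative far from $x$, so we modify its values at the vertices of the cube.

The value at $y$ of a multi-affine function is its expectation at a random vertex $Z$ with independent coordinates of mean $y$. We use McDiarmid's inequality [14]: if changing one coordinate changes $f$ by at most $a/n$, then $\Pr(|f(Z)-\mathbb Ef(Z)|>u)\le2e^{-2nu^2/a^2}$.

Define the following functions, which do not depend on coordinate $j$:
$$I_j=\frac1n\sum_{i\ne j}\eta_i\delta_i,\qquad\Gamma_j=\max\Big\{|Q_j-w_j|,\ |I_j|,\ \max_{i\ne j}n\,|\partial_iQ_j-\theta_jH_{ij}|\Big\}.$$
There is a constant $K\ge1$ with $\Gamma_j(y)\le K\|\delta\|$. Each function inside the absolute values is multi-affine, and each entry of the maximum changes by $O(1/n)$ when one coordinate changes. So, for any fixed $u>0$,
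$$\Gamma_j(Z)\le K\|\delta\|+u\quad\text{except with negligible probability.}\tag{12}$$

For small $\epsilon>0$, let $G_j$ be the set of vertices with $|Q_j-w_j|\le\epsilon$ and $I_j\ge-\epsilon$. On vertices define
$$\alpha_j^0(z)=\begin{cases}Q_j(z)\,\mathbf 1[z\in G_j],&d\ne0,\\ \max\{Q_j(z'):z'\in G_j,\ z'\le z\},&d=0,\end{cases}$$
where an empty maximum is zero. We claim that, for $\epsilon_0$ small enough and any $\epsilon\le\epsilon_0$,
$$\alpha_j^0\le Q_j\ \text{ where }\Gamma_j\le2K\epsilon_0,\qquad\alpha_j^0=Q_j\ \text{ where }\Gamma_j\le\epsilon.\tag{13}$$

For small $\epsilon_0$, $Q_j$ is positive on the first set, which settles the case $d\ne0$. If $d=0$, then $\eta_i=m_i$ and $n\theta_jH_{ij}$, for $i\ne j$, are bounded below by a positive constant. Suppose that $\Gamma_j(z)\le2K\epsilon_0$, $z'\le z$ and $z'\in G_j$. Comparing values of $I_j$ shows that $z$ and $z'$ differ in $O(\epsilon_0n)$ coordinates. Hence $n\partial_iQ_j=n\theta_jH_{ij}+O(\epsilon_0)>0$ at all vertices between them. So $Q_j(z')\le Q_j(z)$, which proves (13).

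Now fix $\epsilon_0$. Then fix a constant $\epsilon\le\min\{\epsilon_0,\kappa\epsilon_0^2/8\}$ that is smaller than every $w_j$ and $m_j$, and put $\epsilon_1=\epsilon/(8K)$.

We next restore the derivatives at $x$ exactly. Give the vertices the product measure with mean $x$. Let $V$ be the space of multi-affine polynomials of degree at most four in the coordinates other than $j$, and let $\mathcal P$ be orthogonal projection onto $V$. The normalized monomials $\prod_{i\in S}(z_i-x_i)/\sqrt{x_i(1-x_i)}$ form an orthonormal basis of $V$. There are $O(n^4)$ of them, each bounded by $O(1)$.

Let $\chi_j$ be the indicator of $\{\Gamma_j\le\epsilon/2\}$. By (12), the map $f\mapsto\mathcal P(f\chi_j)$ on $V$ differs negligibly from the identity, so it has a bounded inverse. By (12) and (13), $\mathcal P(Q_j-\alpha_j^0)$ is negligible. Hence there is a uniformly negligible $f_j\in V$ such that
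$$\alpha_j=\alpha_j^0+f_j\chi_j\qquad\text{satisfies}\qquad\mathcal P\alpha_j=Q_j.$$
Let $A_j$ be the multi-affine extension of $\alpha_j$. The equilibrium contract is
$$t_j(D)=D_j\,A_j(D_{-j}).$$

By construction $0\le A_j\le w_j+\epsilon\le r_j$, so $\beta_j=A_j/r_j$ lies in $[0,1]$. Also $\alpha_j=0$ wherever $I_j<-\epsilon$.

If $d=0$, then $\alpha_j^0$ is nondecreasing. On an edge in direction $i\ne j$ that meets the support of $\chi_j$, its increment is $\partial_iQ_j$ by (13). This is at least a constant times $1/n$, which dominates $f_j$. So $\alpha_j$ and $A_j$ are nondecreasing too.

Finally, $\mathcal P\alpha_j=Q_j$ means that $A_j-Q_j$ contains only monomials in $\delta$ of degree at least five. By (12) and (13), $A_j-Q_j$ is negligible for $\|\delta\|\le2\epsilon_1$. A nonzero fifth partial derivative at $y$ is a signed sum of $32$ values at points that differ from $y$ in at most five coordinates. It is therefore negligible for $\|\delta\|\le\epsilon_1$. Taylor's theorem gives, with $\nu_n$ negligible,
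$$|A_j-Q_j|\le\nu_n\|\delta\|^5,\qquad|\partial_i(A_j-Q_j)|\le\nu_n\|\delta\|^4\qquad(\|\delta\|\le\epsilon_1).\tag{14}$$
In particular $A_j(x)=w_j$. So at $x$, $\mathrm{CP}_j$ earns $\pi_j$ and $L(x)=0$.

**Step 5: The ISP does not deviate.** We show that $L\ge0$ on four regions that cover the cube.

*Region 1: $\|\delta\|\le\epsilon_1$.* By (11) and (14), $L\ge\gamma nN/2$.

*Region 2: $\epsilon_1<\|\delta\|\le\epsilon_0$.* By (12) and (13), $A_j$ exceeds $Q_j$ by at most a negligible amount. By (11), $L$ is at least a positive constant times $n$.

*Region 3: $\|\delta\|>\epsilon_0$ and $\eta\cdot\delta\ge-2\epsilon n$.* Here $T\le w\cdot y+\epsilon n$. Strong convexity gives
$$\bar U+\sum_iC_i(y_i)\ge w\cdot y+\eta\cdot\delta+\tfrac\kappa2n\|\delta\|^2.$$
Hence $L\ge\kappa\epsilon_0^2n/8$.

*Region 4: $\eta\cdot\delta<-2\epsilon n$.* At any point with $I_j\le-3\epsilon/2$, McDiarmid's inequality shows that $A_j$ and its first derivatives are negligible. This applies at $y$ for every $j$. Let $Y=\sum_iy_i$, so that $\sum_iC_i(y_i)\ge\kappa Y^2/(2n)$.

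If $Y\ge1$, this cost exceeds the negligible payment $T$. If $Y<1$, then $I_j\le-3\epsilon/2$ on the whole segment from $0$ to $y$, and $A_j(0)=0$. So $T$ is at most a negligible multiple of $Y^2$, and again $L\ge0$.

**Step 6: No CP deviates.** Suppose $\mathrm{CP}_j$ deviates, the ISP chooses $y$, and the deviator earns $v$. By (2), $v\le r_j-L(y)$, which is negative in Regions 2 and 3. In Region 4, $\lambda_j(y)$ is negligible, so (3) gives $v<\pi_j^0+\kappa\le\pi_j$.

It remains to treat Region 1 with $L(y)\le r_j$, where $\|\delta\|=O(n^{-1/4})$. The slope $\sigma=\partial_jT=A_j+\lambda_j$ does not depend on $y_j$, and it equals $C_j'+O(\|\delta\|)$. Define $q=x_j+O(\|\delta\|)$ by $C_j'(q)=\sigma$, and let $\tilde y=(q,y_{-j})$. This point also lies in Region 1. It minimizes $L$ in coordinate $j$, so $L(\tilde y)\le L(y)$.

The function $p\mapsto p\,(C_j'(p)-\sigma)$ is convex, so it lies above its tangent at $q$. With $p=y_j$, Lemma 1 therefore gives
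$$v\le(r_j-A_j)p-qC_j''(q)(p-q),\qquad v\le(r_j-A_j)p-L(\tilde y).$$
Average these with weights $\theta$ and $1-\theta$, where
$$\theta=\frac{r_j-A_j}{qC_j''(q)}=\theta_j+o(1).$$
The variable $p$ cancels, and
$$v\le\varphi-(1-\theta)L(\tilde y),\qquad\varphi=(r_j-A_j)\,q.\tag{15}$$

From now on, $\delta$, $s$ and $\omega$ refer to $\tilde y$. Put $h=(H\delta)_j$. By (9) and (14),
$$A_j=w_j+\theta_jh+Q_{j2}+O(\|\delta\|^3),$$
$$q=x_j+\frac{h+\partial_jP_3}{C_j''}-\frac{C_j'''h^2}{2(C_j'')^3}+O(\|\delta\|^3).$$
The linear term of $\varphi$ is $(\mu_j-\theta_jx_j)h=0$. Thus $\varphi=\pi_j+\varphi_2(\delta)+O(\|\delta\|^3)$, where
$$\varphi_2=-x_jQ_{j2}-\frac{\theta_jh^2}{C_j''}+\mu_j\partial_jP_3-\frac{\mu_jC_j'''h^2}{2(C_j'')^2}$$
is a homogeneous quadratic with coefficients $O(n^{-2})$.

If $d\ne0$, this already gives $\varphi\le\pi_j+O(N)$. If $d=0$, then $h=m_j$ at $\delta=\mu$, and (10) yields
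$$\varphi_2(\mu)=-\tfrac12m_j\mu_j+O(1/n).$$
Now $\varphi_2(\delta)=s^2\varphi_2(\mu)+O(|s|\,\|\omega\|+\|\omega\|^2)$. The negative $s^2$ term absorbs the cross term and the cubic remainder, up to $O(\|\omega\|^2)$. So again $\varphi\le\pi_j+O(N)$.

Finally, $L(\tilde y)\ge\gamma nN/2$ and $1-\theta$ is bounded below. Hence (15) gives $v\le\pi_j$ for $n\ge n_0(\kappa)$. ∎

### D. Proof of Theorem 3

We may assume $\pi_j>0$, so that $0<x_j<M$. Put $\Pi(y)=r_jy_j-t_j(y)$ and $m=\partial_j\Pi(x)$.

For $s\in[0,1)$, consider the deviation $(1-s)t_j+sr_jD_j$. The ISP then earns
$$\Phi(s)=\max_y\,[U(y)+s\Pi(y)]\ge\bar U.$$
At a maximizer $y^s$, the equilibrium condition gives $(1-s)\Pi(y^s)\le\pi_j$. Since $\Pi(y^s)$ is a subgradient of the convex function $\Phi$,
$$\Phi(s)-\Phi(0)\le-\pi_j\log(1-s)=\pi_js+\tfrac12\pi_js^2+O(s^3).$$
On the other hand, $\partial_jU(x)=0$, and the ISP may move coordinate $j$ alone by $sm/C_j''(x_j)$. All contracts are affine in that coordinate, so
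$$\Phi(s)-\Phi(0)\ge\pi_js+\frac{m^2s^2}{2C_j''(x_j)}-O(s^3).$$
Hence $m^2\le\pi_jC_j''(x_j)$. Also $\pi_j=mx_j-t_j(0,x_{-j})\le mx_j$. Together these give $\pi_j^2\le\pi_jx_j^2C_j''(x_j)$, which is the bound.

The last claim follows from (1), because $x^2C_j''(x)$ is strictly increasing. ∎

### E. Proofs of Corollaries 1 and 2

*Corollary 1.* Take $x=x^*$ and $\pi_i=S_i^*-(\bar U/U^0)\rho_i^0$. By (1), $\kappa x_i^0\le(x_i^*-x_i^0)/\kappa$, so $x_i^*-x_i^0\ge\kappa^3/2$. The bilateral surplus of $\mathrm{CP}_i$ and the ISP is $\pi_i^0+\rho_i^0$. Strong concavity of the surplus therefore gives
$$\pi_i-\pi_i^0\ge S_i^*-(\pi_i^0+\rho_i^0)\ge\kappa^7/8.$$
For the upper bounds, $\pi_i\le S_i^*\le r_ix_i^*-\kappa^3/2$. Since $C_i'''\ge0$, also
$$S_i^*=\int_0^{x_i^*}uC_i''(u)\,du\le\tfrac12(x_i^*)^2C_i''(x_i^*)\le(x_i^*)^2C_i''(x_i^*)-\kappa^3/2 .$$
Apply Theorem 2 with $\kappa^7/8$ in place of $\kappa$. ∎

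*Corollary 2.* By Corollary 1, the non-neutral regime attains $\sum_iS_i^*$.

In the neutral regime, take the contracts (4) for the rate $\bar r$, and multiply that of $\mathrm{CP}_j$ by the Lindahl weight $r_j/\bar r$. At common effort $q$ it pays at most $(r_j/\bar r)C(q)$, with equality at $\bar x$. So $\bar x$ is optimal for the ISP.

By (2), a deviator pays at least $(r_j/\bar r)C(q)$. It earns at most $(r_j/\bar r)(\bar rq-C(q))$, which is maximal at $q=\bar x$. Thus the neutral regime attains $SU^N$.

Both values are the largest feasible in their regimes, and their difference is $\sum_ir_i\log(r_i/\bar r)$. ∎

### F. Proof of Theorem 4

Necessity follows from
$$r_jx_j^*=x_j^*\,\partial_jT(x^*)\le T(x^*)=\sum_iC_i(x_i^*).$$

For sufficiency, put $K_i=C_i(x_i^*)$, so that $r_ix_i^*=kK_i$. By (5), the vector $(kK_i/\sum_lK_l)_i$ lies in $[0,1]^n$ and has sum $k$. It is therefore a convex combination of indicator vectors of $k$-element sets. Hence there are weights $\nu_S\ge0$ on these sets with $\sum_{S\ni i}\nu_S=K_i$. Define
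$$t_j(D)=\sum_{S\ni j}\nu_S\prod_{i\in S}\frac{D_i}{x_i^*}.$$
The arithmetic–geometric mean inequality gives
$$T(y)=k\sum_S\nu_S\prod_{i\in S}\frac{y_i}{x_i^*}\le\sum_iK_i\Big(\frac{y_i}{x_i^*}\Big)^k=\sum_iC_i(y_i),$$
with equality at $x^*$. So $x^*$ is a best response, and $\mathrm{CP}_j$ earns $S_j^*$.

Moreover, $y_j\lambda_j(y)=(k-1)t_j(y)$. After a deviation, Lemma 1 gives
$$t_j'(y)\ge t_j(y),\qquad t_j'(y)\ge kC_j(y_j)-(k-1)t_j(y).$$
Averaging with weights $(k-1)/k$ and $1/k$ gives $t_j'(y)\ge C_j(y_j)$. The deviator earns at most $S_j^*$. ∎

### G. Proof of Theorem 5

By (1),
$$r_i=ce^{x_i^0}(1+x_i^0),\qquad \pi_i^0=\frac{r_i(x_i^0)^2}{1+x_i^0}.$$
So the first inequality in (6) says that $x_i^0<\bar x$ for all $i$. If it is strictly reversed, Theorem 3 rules out the stated equilibrium. If the second inequality is strictly reversed, the total surplus is too small.

Now assume (6), and put $u_i=r_i\bar x^2/(1+\bar x)$. Since $C''(\bar x)=\bar r$,
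$$\pi_i^0<u_i<\min\{r_i\bar x,\ \bar x^2C''(\bar x)\}.$$
Furthermore,
$$\sum_iu_i=n\bar r\Big(\bar x-1+\frac1{1+\bar x}\Big)>n\bar r(\bar x-1+e^{-\bar x})=SU^N,$$
while $SU^N-U^0>\sum_i\pi_i^0$. So there is $\tau\in(0,1)$, independent of $\ell$, such that the payoffs $\pi_i=(1-\tau)\pi_i^0+\tau u_i$ sum to $SU^N-U^0$. With $x_i=\bar x$, conditions (a) and (b) of Theorem 2 hold with a margin independent of $\ell$.

If all the $r_i$ are equal, then $x=x^*$. Otherwise, since $\pi_i$ is strictly increasing in $r_i$, the sum
$$\sum_i\frac{\pi_i(r_i-\bar r)}{\bar x\bar r}$$
is a fixed positive multiple of $n$. In either case (c) holds, and Theorem 2 applies for all large $\ell$. ∎
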